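# CUBE ROOT ASYMPTOTICS IN A WEIGHTED NORM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the cube root limit theorem of Kim and Pollard, under their hypotheses: independent identically distributed observations, a consistent near-maximizer, a smooth interior population maximum, and local entropy, moment and covariance conditions. The rescaled criterion, cut off outside a shrinking neighborhood of the population maximizer, is shown to converge in a weighted supremum norm over the whole of $\mathbb R^d$. When the Gaussian limit has negative definite drift and nondegenerate increments, the arg max is continuous for that norm at almost every limit path. The limit law of the estimator then follows by ordinary continuous mapping, with no preliminary rate of convergence and no separate study of the growth of the limit process.

*Key words and phrases.* Cube root asymptotics, weighted supremum norm, empirical process, arg max, Gaussian process.

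**1. Introduction.** An estimator that maximizes a discontinuous sample average often has an error of order $n^{-1/3}$. Its limit law is then described by the location of the maximum of a Gaussian process with parabolic drift. Chernoff (1964) met this behavior when estimating a mode, and Prakasa Rao (1969) when estimating a unimodal density. Kim and Pollard (1990) accounted for it by a general theorem, valid in every finite dimension.

Their proof has four parts. A decomposition of the parameter space into shells gives the rate of convergence. A stochastic equicontinuity criterion gives convergence of the rescaled process on compact sets. A study of the limit process shows that it has exactly one maximizer, with existence resting on self-similarity, integrability of Gaussian suprema and the Borel–Cantelli lemma. An arg max theorem, proved by almost sure representation, joins the pieces.

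The most economical treatment we know is that of van der Vaart and Wellner (1996, Section 3.2). It avoids the representation, but it too combines a rate theorem, a central limit theorem for changing classes of functions, the properties of the limit paths, and an arg max theorem that takes the rate as input. Seo and Otsu (2018) followed this plan for dependent data, and the recent account by Sen (2026) is built on it.

In this paper we change the topology, so that one approximation, by interpolation from a finite grid, does the work of several of these steps. It constructs the limit process, proves its continuity, bounds its growth, and gives convergence in a sense strong enough to carry the arg max along. The rate becomes a consequence of the theorem. The simplification lies in the removal of these separate steps. A chaining bound and a uniqueness argument remain, and we prove both in full. Beyond elementary probability we quote only the Lindeberg central limit theorem and the standard measurability of suprema.

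Let $\xi_1,\xi_2,\ldots$ be independent with common distribution $P$, and let $P_n$ be the empirical measure of the first $n$ of them. For real functions $g(\cdot,\theta)$ indexed by $\Theta\subseteq\mathbb R^d$, put
$$\mathscr G_R=\{g(\cdot,\theta):|\theta-\theta_0|\le R\},\qquad G_R=\sup_{\mathscr G_R}|g(\cdot,\theta)|,$$
$$Z_n(t)=n^{2/3}P_ng(\cdot,\theta_0+tn^{-1/3}),$$
with $Z_n(t)=0$ when the parameter falls outside $\Theta$. We identify sets with their indicators and write $\mathbb P$ for both probability and expectation. Uniform manageability and the measurability conventions are spelled out in Section 3.

**1.1. MAIN THEOREM** (Kim and Pollard). *Let $g(\cdot,\theta_0)\equiv0$, and let the classes $\mathscr G_R$ with small $R$ be uniformly manageable for the envelopes $G_R$. Assume that:*

(i) *the estimators $\theta_n$ satisfy $P_ng(\cdot,\theta_n)\ge\sup_\Theta P_ng(\cdot,\theta)-o_p(n^{-2/3})$;*

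(ii) *$\theta_0$ is the only maximizer of $Pg(\cdot,\theta)$, and $\theta_n\to\theta_0$ in probability;*

(iii) *$\Theta$ contains a neighborhood of $\theta_0$;*

(iv) *the map $\theta\mapsto Pg(\cdot,\theta)$ has a second derivative, $-V$, at $\theta_0$;*

(v) *for all $s$ and $t$, the quantity $\alpha Pg(\cdot,\theta_0+s/\alpha)g(\cdot,\theta_0+t/\alpha)$ has a limit $H(s,t)$ as $\alpha\to\infty$;*

(vi) *$PG_R^2=O(R)$ as $R\to0$, and to each $\eta>0$ corresponds a $K$ with $PG_R^2\{G_R>K\}<\eta R$ for all small $R$;*

(vii) *$P|g(\cdot,\theta)-g(\cdot,\theta')|=O(|\theta-\theta'|)$ for $\theta,\theta'$ near $\theta_0$.*

*Then $Z_n$ converges in distribution, for the topology of uniform convergence on compacta, to a continuous Gaussian process $Z$ with mean $-\frac12t'Vt$ and covariance $H$.*

*Suppose also that $V$ is positive definite and that $\operatorname{var}(Z(s)-Z(t))>0$ for $s\ne t$. Then almost surely $Z$ has exactly one maximizer, and $n^{1/3}(\theta_n-\theta_0)$ converges to it in distribution.*

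The original condition (v) contains a further Lindeberg requirement, which we omit because (vi) implies it. The applications in Kim and Pollard's paper are unaffected.

Section 2 introduces the norm and treats convergence in distribution and the arg max. Section 3 proves the one empirical process inequality that we need. Section 4 establishes the grid approximation and closes with the proof of the theorem.

The individual devices have precedents. Weighted norms for empirical processes go back to Chibisov (1964) and O'Reilly (1974). The closest ancestor of our plan is the method of Ibragimov and Has'minskii (1981), who derived limit laws for maximum likelihood estimators from convergence of likelihood ratios in a space of functions vanishing at infinity. Kim and Pollard's Lemma 4.1 is itself a bound with a quadratic weight, and the series (4.6) below is what remains of their shells. Other debts are noted where they arise. Our contribution is the arrangement.

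The choice of weight has an informal explanation. Over a ball of radius $r$ the random part of $Z_n$ is of order $\sqrt r$, whereas the drift is of order $r^2$. After division by $(1+|t|)^2$ the distant noise is negligible, so a finite grid captures the whole process. On the other hand, a perturbation that moves the maximum to a distant $t$ must have height of order $|t|^2$, which the same division leaves visible. Uniform convergence on compacta cannot see such a perturbation, and that is why it must be supplemented by a rate theorem.

**2. A norm for which the arg max is continuous.** Put $w(t)=(1+|t|)^2$, and let $\mathbf B$ be the space of real functions on $\mathbb R^d$ for which
$$\|x\|=\sup_t|x(t)|/w(t)$$
is finite. The continuous functions with $x(t)/w(t)\to0$ as $|t|\to\infty$ form a complete, separable subspace $\mathbf C_0$. We write $\mathbb P^*$ for outer expectation, and understand $o_p$ in terms of outer probability.

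**2.1. DEFINITION.** Let $X_n$ be arbitrary maps from a probability space into a metric space, and let $X$ be a Borel measurable random element with separable range. Write $X_n\rightsquigarrow X$ if $\mathbb P^*\psi(X_n)\to\mathbb P\psi(X)$ for every bounded Lipschitz function $\psi$.

Such a $\psi$ satisfies $|\psi(x)-\psi(y)|\le L\min(1,\operatorname{dist}(x,y))$ for some $L$. Consequently,
$$X_n\rightsquigarrow X\ \text{ and }\ \operatorname{dist}(X_n,Y_n)=o_p(1)\quad\text{imply}\quad Y_n\rightsquigarrow X.\tag{2.2}$$

The next lemma is the usual continuous mapping theorem. It also shows that Definition 2.1 agrees with the definitions based on bounded continuous or bounded uniformly continuous test functions.

**2.3. LEMMA.** *Suppose $X_n\rightsquigarrow X$, with all these maps taking values in a set $D$. If $\psi:D\to\mathbb R$ is bounded, and continuous at each value of $X$, then $\psi(X)$ is measurable and $\mathbb P^*\psi(X_n)\to\mathbb P\psi(X)$.*

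PROOF. The bounded Lipschitz functions
$$\psi_L(x)=\sup_{y\in D}\,[\psi(y)-L\min(1,\operatorname{dist}(x,y))]$$
dominate $\psi$ on $D$. As $L\to\infty$ they decrease to $\psi$ at its continuity points. Hence $\psi(X)$ is measurable and
$$\limsup_n\mathbb P^*\psi(X_n)\le\inf_L\mathbb P\psi_L(X)=\mathbb P\psi(X).$$
Apply this also to $-\psi$, and use $\mathbb P^*f\ge-\mathbb P^*(-f)$. □

Convergence in $\mathbf B$ will come from interpolation. Let $\Lambda_k$ consist of those points $s$ of the lattice $k^{-1}\mathbb Z^d$ for which $|s|\le k$, and define
$$T_kx(t)=\sum_{s\in\Lambda_k}x(s)\prod_{i=1}^d(1-k|t_i-s_i|)^+.$$
Then $T_kx$ lies in $\mathbf C_0$ and is a continuous function of finitely many values of $x$. The product vanishes unless $|t-s|\le\sqrt d/k$, and its sum over the entire lattice equals 1.

The following argument is of a classical type; compare Billingsley (1968, Theorem 4.2). It produces the limit process along with the convergence.

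**2.4. THEOREM.** *Let $W_n$ be stochastic processes with paths in $\mathbf B$, whose finite-dimensional distributions converge to centered normal laws with covariance kernel $H$. Suppose that*
$$e_k=\limsup_n\mathbb P^*\|W_n-T_kW_n\|\to0\quad\text{as }k\to\infty.$$
*Then $W_n\rightsquigarrow W$ in $\mathbf B$, for a centered Gaussian process $W$ with covariance $H$ and paths in $\mathbf C_0$.*

PROOF. Take a centered Gaussian family $\Gamma$ with covariance $H$, indexed by the rational points. Finite-dimensional convergence gives
$$\mathbb P\|T_k\Gamma-T_l\Gamma\|\le\liminf_n\mathbb P\|T_kW_n-T_lW_n\|\le e_k+e_l.$$
Along a subsequence for which $\sum e_l<\infty$, the $T_l\Gamma$ therefore converge almost surely in $\mathbf C_0$. Call the limit $W$. By Fatou's lemma, $\mathbb P\|T_k\Gamma-W\|\le e_k$.

Let $\psi$ be bounded, with Lipschitz constant $L$. Since $\mathbb P\psi(T_kW_n)\to\mathbb P\psi(T_k\Gamma)$,
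$$\limsup_n|\mathbb P^*\psi(W_n)-\mathbb P\psi(W)|\le2Le_k.$$
Let $k\to\infty$. Test functions that depend on finitely many coordinates identify the distribution of $W$. □

The next assertion is found in Lifshits (1983) and in Kim and Pollard (1990). We use the latter's regression on one coordinate, together with the familiar monotonicity of maximizers under a linear perturbation. Pimentel (2014) and Ota (2026) gave related perturbation arguments.

**2.5. LEMMA.** *Let $Z$ be a continuous Gaussian process on $\mathbb R^d$ with $\operatorname{var}(Z(t)-Z(u))>0$ for $t\ne u$. Almost surely $Z$ has at most one maximizer.*

PROOF. The covariance $H$ is continuous in each argument, because almost sure convergence of jointly normal variables implies convergence in mean square. We first show, for a fixed $s$, that almost surely $H(\cdot,s)$ is constant on the set of maximizers. If $H(s,s)=0$, then $H(\cdot,s)\equiv0$. Otherwise put $c=H(\cdot,s)/H(s,s)$ and write $Z=Y+Z(s)c$. The process $Y$ is uncorrelated with $Z(s)$, hence independent of it.

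Fix a path $y$ of $Y$. Suppose $t$ maximizes $y+ac$ and $u$ maximizes $y+bc$, where $a<b$. Addition of the two defining inequalities gives $c(t)\le c(u)$. Thus the values of $c$ at the maximizers of $y+ac$ span intervals whose interiors are disjoint for different $a$. Only countably many of these interiors are nonempty, and $Z(s)$ has no atoms, so Fubini's theorem proves the claim. (The exceptional paths form a Borel set. It is the union over $j$ of the closed sets of paths having maximizers $t,u$ with $|t|,|u|\le j$ and $c(u)-c(t)\ge1/j$.)

Almost surely, then, any two maximizers satisfy $H(t,s)=H(u,s)$ for all rational $s$, and by continuity for all $s$. The choices $s=t$ and $s=u$ give $\operatorname{var}(Z(t)-Z(u))=0$, whence $t=u$. □

To handle approximate maximizers we turn them into exact maximizers of a nearby function. This is an elementary instance of the idea behind Ekeland's (1974) variational principle; see also Ota (2026, Section 1.1).

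**2.6. THEOREM.** *Let $X_n\rightsquigarrow Z$ in $\mathbf B$. Suppose that almost surely $Z$ is continuous, has a unique maximizer $\tau$, and satisfies $\limsup_{|t|\to\infty}Z(t)/w(t)<0$. If the paths of $X_n$ are bounded above and $X_n(t_n)\ge\sup X_n-o_p(1)$, then $t_n\rightsquigarrow\tau$.*

PROOF. Discard the exceptional null set. Let $D$ be the set of functions in $\mathbf B$ with exactly one maximizer. Define $Y_n$ by raising the value of $X_n$ at the single point $t_n$ to $\sup X_n+1/n$. Then $Y_n\in D$ and $\arg\max Y_n=t_n$. Moreover $\|Y_n-X_n\|=o_p(1)$, so $Y_n\rightsquigarrow Z$ by (2.2).

By Lemma 2.3 it remains to check that $\arg\max:D\to\mathbb R^d$ is continuous at each path $z$ of $Z$. For $\delta>0$ put
$$\gamma=\inf_{|t-\tau|\ge\delta}\frac{z(\tau)-z(t)}{w(\tau)+w(t)}.$$
The ratio is continuous and positive, with a positive lower limit at infinity, so $\gamma>0$. If $\|x-z\|<\gamma$, then $x(t)<x(\tau)$ whenever $|t-\tau|\ge\delta$. The maximizer of $x$ therefore lies within $\delta$ of $\tau$. □

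**3. An empirical process inequality.** From now on take $\theta_0=0$. Following Section 4 of Kim and Pollard, we let $\Theta$ be a Borel set and $g$ be jointly measurable. After completion of the probability spaces, the suprema below are measurable and Fubini's theorem applies to them [Pollard (1984), Appendix C]. No measurability is asked of $\theta_n$.

Choose $R_0>0$ and $C<\infty$ so that $\Theta$ contains the closed ball of radius $R_0$, and
$$PG_R^2\le CR,\qquad P|g(\cdot,\theta)-g(\cdot,\theta')|\le C|\theta-\theta'|$$
whenever $R,|\theta|,|\theta'|\le R_0$. Remove the $P$-null set on which $G_{R_0}$ is infinite.

For a finitely supported probability measure $Q$, let $N(u,R,Q)$ be the least number of closed $L^2(Q)$ balls of radius $u(QG_R^2)^{1/2}$ that cover $\mathscr G_R$. Manageability, as defined by Pollard (1989), bounds these numbers, uniformly in $Q$, by a function of $u$ whose logarithm has an integrable square root. Uniform manageability means that one bound on the resulting entropy integral serves for all small $R$. We use it in the form
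$$J(\eta)=\sup_{R\le R_0}\ \sup_Q\int_0^\eta\sqrt{\log 2N(u,R,Q)}\,du\to0\quad\text{as }\eta\to0,\tag{3.1}$$
after decreasing $R_0$ if necessary.

The next result is a linearized version of Pollard's (1989) maximal inequality. Its proof is the symmetrization and chaining argument of Dudley (1967) and Pollard (1982). We state it for positive parts of increments, because that one class will control both the increments and their empirical second moments.

**3.2. MAXIMAL INEQUALITY.** *Assume (3.1). Let $R\le R_0$, and let $\mathscr H$ consist of the functions $h=(g(\cdot,\theta)-g(\cdot,\theta'))^+$, with $(\theta,\theta')$ ranging over a nonempty closed subset of $\{|\theta|,|\theta'|\le R\}$. For each $\varepsilon>0$ there is a constant $A_\varepsilon$, depending only on $\varepsilon$ and $J$, such that*
$$\sqrt n\,\mathbb P\sup_{\mathscr H}|P_nh-Ph|\le\varepsilon\sqrt{PG_R^2}+A_\varepsilon\sqrt{\mathbb P\sup_{\mathscr H}P_nh^2}.$$

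PROOF. Identify a function with the vector of its values at $\xi_1,\ldots,\xi_n$, and write $|\cdot|_2$ for the length of that vector. Let $\sigma$ be a vector of independent fair signs, independent of the sample. Express $Ph$ as the expected average over an independent second sample, apply Jensen's inequality, and exchange the $i$th members of the two samples when $\sigma_i=-1$. This gives
$$n\,\mathbb P\sup_{\mathscr H}|P_nh-Ph|\le2\,\mathbb P\sup_{\mathscr H}|\sigma\cdot h|.\tag{3.3}$$

For at most $M$ fixed vectors $v$ of length at most $b$, the inequality $\cosh x\le e^{x^2/2}$ yields $\exp(\beta\,\mathbb P_\sigma\max|\sigma\cdot v|)\le2Me^{\beta^2b^2/2}$ for every $\beta>0$. Optimization over $\beta$ gives
$$\mathbb P_\sigma\max|\sigma\cdot v|\le b\sqrt{2\log2M}.\tag{3.4}$$

Choose an integer $m\ge0$ with $72J(2^{-m})\le\varepsilon$. Hold the sample fixed and put
$$a=|G_R|_2,\qquad N_j=N(2^{-j},R,P_n),\qquad\lambda_j=3\sqrt{\log2N_j}\ \ge\sqrt{2\log(2N_j^4)}.$$
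Since $N$ decreases in $u$, we have $\sum_{j\ge m}2^{-j}\lambda_j\le6J(2^{-m})\le\varepsilon/12$.

Cover $\mathscr G_R$ by $N_j$ balls of $|\cdot|_2$-radius $2^{-j}a$. Obtain $h_j$ from $h$ by replacing each of its two constituents by the center of a ball containing it. Then $|h-h_j|_2\le2^{1-j}a$, and so
$$h=h_m+\sum_{j>m}(h_j-h_{j-1}).$$
As $h$ varies, the term with index $j\ge m$ takes at most $N_j^4$ values. Its length is at most $6\cdot2^{-j}a$ when $j>m$, and at most $|h|_2+6\cdot2^{-m}a$ when $j=m$. By (3.4),
$$\mathbb P_\sigma\sup_{\mathscr H}|\sigma\cdot h|\le6a\sum_{j\ge m}2^{-j}\lambda_j+\lambda_m\sup_{\mathscr H}|h|_2\le\frac\varepsilon2\Bigl(a+2^m\sup_{\mathscr H}|h|_2\Bigr).$$
Substitute in (3.3), divide by $\sqrt n$, and apply Jensen's inequality. The assertion holds with $A_\varepsilon=2^m\varepsilon$. □

**4. Convergence of the rescaled processes.** Throughout this section the assumptions for the first assertion of the main theorem are in force. Write $t_n=n^{1/3}\theta_n$ and $q(t)=-\frac12t'Vt$.

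By consistency, $\mathbb P^*\{|\theta_n|>R_n\}\to0$ if the constants $R_n\le R_0$ tend to zero slowly enough. Choose them so that also $r_n=n^{1/3}R_n\to\infty$. For $|t|\le r_n$ define
$$W_n(t)=n^{2/3}(P_n-P)g(\cdot,tn^{-1/3}),\qquad X_n(t)=Z_n(t).$$
For $|t|>r_n$ define $W_n(t)=0$ and $X_n(t)=q(t)$. Both processes have paths in $\mathbf B$.

The gradient of $Pg(\cdot,\theta)$ vanishes at the interior maximizer 0. Hence, by (iv),
$$\|X_n-(q+W_n)\|\le\sup_{0<|\theta|\le R_n}\frac{|Pg(\cdot,\theta)-q(\theta)|}{|\theta|^2}\to0.\tag{4.1}$$
Two lemmas prepare the application of Theorem 2.4 to $W_n$.

**4.2. LEMMA.** *The finite-dimensional distributions of $W_n$ converge to centered normal laws with covariance $H$.*

PROOF. We use the Lindeberg theorem in the following form [van der Vaart (1998), Proposition 2.27]. Suppose the random vectors $\zeta_{n1},\ldots,\zeta_{nn}$ are independent, their covariance matrices have sum tending to $\Sigma$, and $\sum_i\mathbb P|\zeta_{ni}|^2\{|\zeta_{ni}|>\varepsilon\}\to0$ for every $\varepsilon>0$. Then $\sum_i(\zeta_{ni}-\mathbb P\zeta_{ni})\rightsquigarrow N(0,\Sigma)$.

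Fix $p$ points in the ball $\{|t|\le r\}$, and let $\zeta_{ni}$ list the values of $n^{-1/3}g(\xi_i,tn^{-1/3})$ at those points. Condition (vii) gives $Pg(\cdot,tn^{-1/3})=O(n^{-1/3})$, so (v) implies $\operatorname{cov}(W_n(s),W_n(t))\to H(s,t)$. With $R=rn^{-1/3}$, the Lindeberg sum is at most
$$p\,n^{1/3}PG_R^2\{G_R>\varepsilon n^{1/3}/\sqrt p\},$$
which tends to zero by (vi). □

For $r>0$ and $0<\delta\le\infty$ define
$$\Delta_n(r,\delta)=\mathbb P\sup\{|W_n(s)-W_n(t)|:|s|,|t|\le r,\ |s-t|\le\delta\}.$$
The truncation in the next proof comes from Kim and Pollard's Lemma 4.6. The device of bounding an expected supremum in terms of itself is also well known; see van der Vaart and Wellner (2011).

**4.3. LEMMA.** (a) *There is a constant $C_1$ such that $\Delta_n(r,\infty)\le C_1\sqrt r$ for all $n$ and $r$.*

(b) *For each fixed $r$, $\limsup_n\Delta_n(r,\delta)\to0$ as $\delta\to0$.*

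PROOF. Since $W_n(t)=0=W_n(0)$ for $|t|>r_n$, and $r_n\to\infty$, we may suppose $r\le r_n$ in both parts. Put $R=rn^{-1/3}$. Let $\mathscr H$ be the class in 3.2 corresponding to the pairs with $|\theta-\theta'|\le\delta n^{-1/3}$, and let
$$U_n=n^{2/3}\,\mathbb P\sup_{\mathscr H}|P_nh-Ph|.$$
Each relevant increment $g(\cdot,\theta)-g(\cdot,\theta')$ is a difference of two members of $\mathscr H$, so $\Delta_n(r,\delta)\le2U_n$. The Maximal Inequality reads
$$U_n\le\varepsilon\sqrt{Cr}+A_\varepsilon\Bigl(n^{1/3}\,\mathbb P\sup_{\mathscr H}P_nh^2\Bigr)^{1/2}.\tag{4.4}$$
Because $0\le h\le2G_R$, the choice $\varepsilon=1$ gives $U_n\le(1+2A_1)\sqrt{Cr}$ for every $\delta$. This proves (a).

Now fix $r$ and $\eta>0$, and take $K$ from (vi). The inequality $h^2\le2Kh+4G_R^2\{G_R>K\}$ shows that, for large $n$,
$$n^{1/3}\,\mathbb P\sup_{\mathscr H}P_nh^2\le2K\bigl(C\delta+n^{-1/3}U_n\bigr)+4\eta r.$$
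We have just seen that $U_n$ is bounded. It follows from (4.4) that
$$\limsup_nU_n\le\varepsilon\sqrt{Cr}+A_\varepsilon\sqrt{2KC\delta+4\eta r}.$$
Let $\delta$, then $\eta$, then $\varepsilon$ tend to zero. □

**4.5. THEOREM.** *Under the assumptions of this section, $X_n\rightsquigarrow Z=q+W$ in $\mathbf B$, where $W$ is a centered Gaussian process with covariance $H$ and paths in $\mathbf C_0$.*

PROOF. Because $w(t)\ge j^2$ when $j-1\le|t|\le j$, every function $x$ satisfies
$$\|x\|\le\sum_{j\ge1}j^{-2}\sup_{|t|\le j}|x(t)|.\tag{4.6}$$

Let $k\ge\sqrt d$ and $|t|\le j$. Then $T_kW_n(t)$ is a weighted average of values of $W_n$ on the ball of radius $j+1$, provided the weights of lattice points outside $\Lambda_k$ are assigned to $W_n(0)=0$. If $k\ge j+1$, no reassignment is needed, and all the points involved lie within $\sqrt d/k$ of $t$. For $k\ge\max(\sqrt d,M+1)$, inequality (4.6) and Lemma 4.3(a) therefore give
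$$\mathbb P\|W_n-T_kW_n\|\le\sum_{j\le M}\frac{\Delta_n(j+1,\sqrt d/k)}{j^2}+C_1\sum_{j>M}\frac{\sqrt{j+1}}{j^2}.$$
Take the upper limit in $n$, let $k\to\infty$ using Lemma 4.3(b), and then let $M\to\infty$. We obtain $e_k\to0$. By Lemma 4.2 and Theorem 2.4, $W_n\rightsquigarrow W$. The assertion follows from (4.1) and (2.2). □

PROOF OF THE MAIN THEOREM. Uniform convergence on compacta is metrized by
$$\rho(x,y)=\sum_{k\ge1}2^{-k}\min\Bigl(1,\sup_{|t|\le k}|x(t)-y(t)|\Bigr).$$
On $\mathbf B$ this metric is bounded by a constant multiple of $\|x-y\|$, so Theorem 4.5 gives $X_n\rightsquigarrow Z$ for $\rho$ as well. Since $X_n$ and $Z_n$ agree on the ball of radius $r_n$, we have $\rho(X_n,Z_n)\le\sum_{k>r_n}2^{-k}\to0$. The first assertion follows from (2.2).

Now let $V$ be positive definite and the increments of $Z$ nondegenerate. Because $W\in\mathbf C_0$,
$$\limsup_{|t|\to\infty}Z(t)/w(t)=\limsup_{|t|\to\infty}q(t)/w(t)<0.$$
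The continuous process $Z$ thus attains its supremum. By Lemma 2.5 it almost surely does so at just one point $\tau$.

Outside the ball of radius $r_n$ we have $X_n=q\le0=X_n(0)$. Hence $\sup X_n$ is finite and does not exceed $n^{2/3}\sup_\Theta P_ng(\cdot,\theta)$. Also $X_n(t_n)=n^{2/3}P_ng(\cdot,\theta_n)$ unless $|\theta_n|>R_n$, an event whose outer probability tends to zero. Condition (i) now gives $X_n(t_n)\ge\sup X_n-o_p(1)$, and Theorem 2.6 yields $t_n\rightsquigarrow\tau$. □
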